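\documentclass[11pt,twoside,reqno]{amsart}
\usepackage{times,amssymb,amsmath,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The strongest second-order condition for $C^{1,1}$ problems]{The strongest second-order necessary optimality condition for $C^{1,1}$ vector optimization problems and its undecidability}
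\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what the gradients and the limiting second-order subdifferentials of a $C^{1,1}$ vector optimization problem can tell about local efficiency. We give a sequence of multiplier conditions, the first of which is the known second-order condition. Together they form the strongest necessary condition that depends on the gradients and the convex hulls of the subdifferentials. We then prove that no finite criterion can replace this sequence. Already for minimization over the nonnegative orthant of a fixed dimension, no algorithm decides whether a prescribed convex-valued second-order subdifferential can occur at a local minimizer. Moreover, every semialgebraic necessary condition accepts an open set of data that never occur at a minimizer. The same holds for the symmetric second-order subdifferential and for the generalized Hessian. The weakest sufficient condition, in contrast, is given by one simple formula.
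\end{abstract}
\maketitle

\section{Introduction}

For problems with $C^2$ data, the classical second-order necessary condition cannot be improved. If it holds at a point, then a perturbation that preserves all derivatives up to order two makes the point optimal. The condition is also finite: by Tarski's theorem it can be decided from the gradients and the Hessians. For minimization over the nonnegative orthant at a point where the gradient vanishes and all constraints are active, it is the copositivity of the Hessian.

For $C^{1,1}$ data, the theory began with the generalized Hessian of Hiriart-Urruty, Strodiot and Nguyen \cite{HSN}; see also \cite{CC,GL}. Later work looked for sharper conditions by using smaller second-order objects. The symmetric second-order subdifferential was introduced in \cite{HT} and applied to vector problems in \cite{HKT}. The limiting second-order subdifferential of Mordukhovich \cite{Mor06,Mor24} was used for scalar problems by Feng and Li \cite{FL}, and for vector problems by Tuyen \cite{Tuyen}, whose paper is our starting point. It was applied to the Lagrangian in \cite{AT} and, most recently, to sparse problems in \cite{HJT}. All these conditions examine one critical direction at a time.

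It is natural to ask where this process ends: \emph{what is the strongest necessary condition that such second-order data can express?} For one objective and no constraints the answer is classical. Jensen's lemma \cite[Lemma A.3]{CIL} yields a positive semidefinite limit of Hessians at a minimizer; see \cite{IP,BDS} for related results. To our knowledge, the question has not been answered in the presence of constraints or of several objectives.

Our answer has two parts. First, we introduce conditions $(\mathrm{KKT}_N)$, $N\ge1$, which couple $N$ directions, critical or not. The first of them is the inequality of \cite{Tuyen}. They all hold if and only if the point is efficient for some problem with the same gradients and the same convex hulls of the second-order subdifferentials (Theorem \ref{thm:complete}). When the multiplier is unique, they take the form of explicit inequalities (Theorem \ref{thm:dual}), which go beyond the one-direction conditions already on $\R^3_+$.

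Second, and this is our main result, \emph{there is no best finite condition} (Theorem \ref{thm:main}). We construct one compact convex set $\K$ of symmetric matrices, given by rational linear matrix inequalities, for which the following problem is undecidable: given a rational matrix $Q$, is there a $C^{1,1}$ function $f$ with
\[
\nabla f(0)=0,\qquad \partial^2f(0)(u)=Qu+\K u\quad\text{for all }u,
\]
that has a local minimum at $0$ over $\R^n_+$? Furthermore, every semialgebraic necessary condition fails to be sharp on an open set of matrices $Q$. The constraints here are linear with independent gradients, and the subdifferentials are convex. Thus the obstruction is not removed by a constraint qualification, by passing to the Lagrangian, or by choosing another of the second-order objects above. The result is different in kind from the oracle lower bounds of Guan and So \cite{GS}, which concern the search for stationary points.

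Several ideas are borrowed. The undecidable problem that we encode is the emptiness problem for probabilistic automata, in the form proved by Rote \cite{Rote}. Blondel and Tsitsiklis \cite{BT} used such automata in a related way for matrix products. Our cyclic inequality is modelled on Tartar's configurations \cite{Tartar} and on staircase laminates \cite{CFM}, and products of positive parts are standard test functions in the theory of separate convexity \cite{MP}. Lemma \ref{lem:real}(ii) is a Hessian counterpart of a theorem of Bartl and Fabian \cite{BF}.

Section \ref{sec:pre} collects the tools. Section \ref{sec:main} contains the main results, and Section \ref{sec:con} gives some conclusions.

\section{Preliminaries}\label{sec:pre}

All spaces are Euclidean, $\Sym(n)$ is the space of symmetric matrices with the operator norm, and $t_+:=\max\{t,0\}$. The reference point is always the origin. A function $\psi$ is called \emph{homogeneous} if $\psi(tx)=t^2\psi(x)$ for all $x$ and all $t\ge0$.

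\begin{definition}[see \cite{HSN,HT,Mor06}]
Let $\varphi\in C^{1,1}(\R^n)$, that is, let $\nabla\varphi$ be locally Lipschitz. The \emph{limiting} and \emph{symmetric second-order subdifferentials} of $\varphi$ are
\[
\partial^2\varphi(0)(u):=\partial\ip{u}{\nabla\varphi}(0),\qquad
\partial_S^2\varphi(0)(u):=\partial^2\varphi(0)(u)\cup\big(-\partial^2\varphi(0)(-u)\big),
\]
where $\partial$ is the limiting subdifferential. We denote by $\overline\nabla^2\varphi(0)$ the set of limits of $\nabla^2\varphi(x^k)$ along points $x^k\to0$ at which $\nabla\varphi$ is differentiable. The \emph{generalized Hessian} is $\mathcal H\varphi(0):=\conv\overline\nabla^2\varphi(0)$.
\end{definition}

The limiting subdifferential of a Lipschitz function contains all limits of gradients and is contained in the Clarke subdifferential. Hence the gradient formula \cite[Theorem 2.5.1]{Clarke} gives
\begin{equation}\label{eq:chain}
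\overline\nabla^2\varphi(0)u\subset\partial^2\varphi(0)(u)\subset\partial^2_S\varphi(0)(u)\subset\mathcal H\varphi(0)u .
\end{equation}
The four sets therefore have the same convex hull and the same support function
\[
h_\varphi(u,v):=\max\{\ip zv: z\in\partial^2\varphi(0)(u)\}.
\]

For a nonempty compact convex set $\K\subset\Sym(n)$, put $h_\K(u,v):=\max_{H\in\K}\ip{Hu}{v}$. We call $\K$ \emph{plenary} if it contains every $H\in\Sym(n)$ such that $Hu\in\K u$ for all $u$, or equivalently $\ip{Hu}v\le h_\K(u,v)$ for all $u,v$. The set
\[
\K_\varphi:=\{H\in\Sym(n):\ip{Hu}v\le h_\varphi(u,v)\ \ \forall u,v\}
\]
is plenary, contains $\mathcal H\varphi(0)$, and satisfies $\K_\varphi u=\conv\partial^2\varphi(0)(u)$. We also put
\[
\F(\K):=\{\psi\in C^{1,1}(\R^n):\psi(0)=0,\ \nabla\psi(0)=0,\ \nabla^2\psi\in\K\text{ a.e.}\}.
\]
This set is convex and invariant under the rescalings $\psi\mapsto t^{-2}\psi(t\,\cdot)$, $t>0$. It is compact for locally uniform convergence, by the Arzel\`a--Ascoli theorem and because weak$^*$ limits preserve closed convex constraints. Finally, let
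\[
\square\psi(x;u,v):=\psi(x+u+v)-\psi(x+u)-\psi(x+v)+\psi(x).
\]

\begin{lem}\label{lem:diff}
Let $\K$ be plenary and $h=h_\K$. A function $\psi\colon\R^n\to\R$ belongs to $\F(\K)$ if and only if, for all $x,u,v$,
\begin{gather}
\square\psi(x;u,v)\le h(u,v),\label{eq:M1}\\
-\tfrac12h(x,-x)\le\psi(x)\le\tfrac12h(x,x).\label{eq:M2}
\end{gather}
\end{lem}

\begin{proof}
If $\psi\in\F(\K)$, its mollifications have Hessians in $\K$ everywhere. Integrating these over a parallelogram or a segment and passing to the limit gives \eqref{eq:M1} and \eqref{eq:M2}.

Conversely, let $M:=\max_{H\in\K}\|H\|$. By \eqref{eq:M2}, $|\psi(x)|\le\frac M2\|x\|^2$. By \eqref{eq:M1} with $v=\pm u$, the two functions $\frac M2\|\cdot\|^2\pm\psi$ are midpoint convex. Being locally bounded, they are convex. So $\psi$ is both semiconvex and semiconcave, hence of class $C^{1,1}$, and it vanishes at $0$ together with its gradient. Wherever $\nabla^2\psi(x)$ exists, $\ip{\nabla^2\psi(x)u}{v}=\lim_{t\downarrow0}t^{-2}\square\psi(x;tu,tv)\le h(u,v)$. Thus $\nabla^2\psi(x)\in\K$.
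\end{proof}

\begin{lem}\label{lem:real}
\begin{enumerate}[\rm(i)]
\item Let $\varphi\in C^{1,1}(\R^n)$ and $t_k\downarrow0$. Along a subsequence, the functions $x\mapsto t_k^{-2}\big(\varphi(t_kx)-\varphi(0)-t_k\ip{\nabla\varphi(0)}x\big)$ converge locally uniformly to a member of $\F(\K_\varphi)$.
\item Let $\K$ be nonempty, compact and convex, and let $\psi\in\F(\K)$. There is $\varphi\in C^{1,1}(\R^n)$ with $\varphi(x)-\psi(x)=O(\|x\|^4)$ and $\overline\nabla^2\varphi(0)=\K$. In particular, all four sets in \eqref{eq:chain} equal $\K u$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On each bounded set, the Hessians of these functions lie a.e.\ within distance $o(1)$ of $\K_\varphi$. The compactness argument above applies.

(ii) Take a unit vector $e$ and put $x^k:=4^{-k}e$ and $r_k:=16^{-k}$ for $k\ge1$. The balls $B_k$ with centre $x^k$ and radius $r_k$ are disjoint. Choose $H_k\in\K$ so that every point of $\K$ is a cluster point of $(H_k)$. Let $q_k$ be the quadratic polynomial with Hessian $H_k$ that has the same value and gradient as $\psi$ at $x^k$. Fix a smooth $\eta\colon\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With $\rho:=\|x-x^k\|$, set
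\[
\eta_k(x):=\eta\big(k^{-1}\log(r_k/\rho)\big),\qquad \varphi:=\psi+\sum_k\eta_k\,(q_k-\psi).
\]
The function $\eta_k$ is supported in $B_k$ and equals $1$ near $x^k$. Uniformly in $k$,
\[
\nabla\eta_k=O\big(\tfrac1{k\rho}\big),\quad\nabla^2\eta_k=O\big(\tfrac1{k\rho^2}\big),\quad q_k-\psi=O(\rho^2),\quad\nabla(q_k-\psi)=O(\rho).
\]
Therefore $\varphi-\psi=O(\|x\|^4)$, and a.e.\ in $B_k$,
\[
\nabla^2\varphi=(1-\eta_k)\nabla^2\psi+\eta_kH_k+O(1/k).
\]
The series converges in $C^1$ and its partial sums have uniformly bounded Hessians, so $\varphi\in C^{1,1}$. As $x\to0$, the distance from $\nabla^2\varphi(x)$ to $\K$ tends to zero outside a null set. The null set is harmless: wherever the Hessian exists, it is the limit of its averages over small balls, by the divergence theorem. Since $\nabla^2\varphi(x^k)=H_k$, we get $\overline\nabla^2\varphi(0)=\K$.
\end{proof}

\begin{lem}\label{lem:hom}
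Suppose that $\psi_j\in\F(\K_j)$ and $\lambda_j\ge0$, for finitely many $j$, satisfy $\sum_j\lambda_j\psi_j\ge0$ on a cone $C$. Then the same inequality holds for some homogeneous $\psi_j\in\F(\K_j)$.
\end{lem}

\begin{proof}
The averages $T^{-1}\int_0^Te^{-2s}\psi_j(e^sx)\,ds$ belong to $\F(\K_j)$ and satisfy the inequality. Rescaling by $t$ changes them by $O(|\log t|\,\|x\|^2/T)$. Any joint limit point as $T\to\infty$ is therefore homogeneous.
\end{proof}

\section{Main results}\label{sec:main}

Consider the problem
\begin{equation}\tag{VOP}\label{VOP}
\min\nolimits_{\R^m_+}f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,p,
\end{equation}
where $f=(f_1,\dots,f_m)$, all functions belong to $C^{1,1}(\R^n)$, and $0$ is feasible. The origin is a \emph{local weak efficient solution} if no nearby feasible point decreases all objectives strictly. It is a \emph{local efficient solution} if no nearby feasible point decreases one objective strictly without increasing another.

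Let $F_j$, $j\in J$, be the list consisting of the functions $f_l-f_l(0)$ and of the constraints active at $0$. Put $a_j:=\nabla F_j(0)$, $h_j:=h_{F_j}$, $\K_j:=\K_{F_j}$, and
\[
\Lambda:=\Big\{\lambda\in\R^J_+:\sum_j\lambda_j=1,\ \sum_j\lambda_ja_j=0\Big\},\qquad
C:=\{u:\ip{a_j}u\le0\ \ \forall j\}.
\]
We call the vectors in $C$ \emph{critical}. Linear programming duality gives, for $y\in\R^J$,
\begin{equation}\label{eq:LP}
\inf_{v\in\R^n}\max_j\big(\ip{a_j}v+y_j\big)=\max_{\lambda\in\Lambda}\sum_j\lambda_jy_j .
\end{equation}
Here $\max\emptyset=-\infty$, and the infimum is attained when it is finite.

\subsection{The strongest necessary condition}

\begin{definition}
A \emph{companion} of \eqref{VOP} is a problem obtained by replacing each $F_j$ by some $\widetilde F_j\in C^{1,1}(\R^n)$ with $\widetilde F_j(0)=0$, $\nabla\widetilde F_j(0)=a_j$ and $h_{\widetilde F_j}=h_j$.
\end{definition}

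A condition stated in terms of $(a_j,h_j)$ cannot distinguish a problem from its companions. So the most that a necessary condition of this kind can assert is that the origin solves some companion.

\begin{definition}
Condition $(\mathrm{KKT}_N)$ holds if, for every set $S\subset\R^n$ of at most $N$ points, there are numbers $y_j(x)$, $j\in J$, $x\in S$, such that:
\begin{enumerate}[\rm(i)]
\item $-\frac12h_j(x,-x)\le y_j(x)\le\frac12h_j(x,x)$ for all $x\in S$;
\item $\square y_j(x;u,v)\le h_j(u,v)$ whenever $x,\ x+u,\ x+v,\ x+u+v\in S$;
\item for each $u\in S\cap C$ there is $\lambda\in\Lambda$ with $\sum_j\lambda_jy_j(u)\ge0$.
\end{enumerate}
\end{definition}

\begin{thm}\label{thm:complete}
The following assertions are equivalent.
\begin{enumerate}[\rm(a)]
\item The origin is a local weak efficient solution of some companion of \eqref{VOP}.
\item There are $\psi_j\in\F(\K_j)$ such that $\max_{\lambda\in\Lambda}\sum_j\lambda_j\psi_j(u)\ge0$ for all $u\in C$.
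\item Condition $(\mathrm{KKT}_N)$ holds for every $N$.
\item The origin is a local efficient solution of a companion that satisfies $\partial^2\widetilde F_j(0)(u)=\conv\partial^2F_j(0)(u)$ for all $j$ and $u$.
\end{enumerate}
In particular, {\rm(c)} holds whenever the origin is a local weak efficient solution of \eqref{VOP}.
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Weak efficiency gives $\max_j\widetilde F_j\ge0$ near $0$. Apply Lemma \ref{lem:real}(i) to all $\widetilde F_j$ along a common sequence $t_k\downarrow0$, and let $\psi_j\in\F(\K_j)$ be the limits. For $u\in C$ and $v\in\R^n$,
\[
t_k^{-2}\widetilde F_j(t_ku+t_k^2v)\le\ip{a_j}v+\psi_j(u)+o(1).
\]
Hence $\max_j(\ip{a_j}v+\psi_j(u))\ge0$ for all $v$, and \eqref{eq:LP} gives (b).

(b)$\Leftrightarrow$(c). By Lemma \ref{lem:diff}, (b) implies (c) with $y_j=\psi_j|_S$. Conversely, consider the product, over all $j$ and $x\in\R^n$, of the compact intervals in (i). Each instance of (ii) or (iii) defines a closed subset of this product. By (c), these subsets have the finite intersection property. Tychonoff's theorem gives a common point, which satisfies (b) by Lemma \ref{lem:diff}.

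(b)$\Rightarrow$(d). Let $\varphi_j$ be obtained from $\psi_j$ and $\K_j$ by Lemma \ref{lem:real}(ii), and put
\[
\widetilde F_j(x):=\ip{a_j}x+\varphi_j(x)+\|x\|^{5/2}.
\]
The last term is of class $C^2$ with zero Hessian at $0$, so this is a companion of the required kind. Suppose that $x\ne0$ is small and $\widetilde F_j(x)\le0$ for all $j$. Then $\ip{a_j}x\le O(\|x\|^2)$. By Hoffman's error bound \cite{Hoffman}, there is $u\in C$ with $\|u-x\|=O(\|x\|^2)$, and hence $\varphi_j(x)=\psi_j(u)+O(\|x\|^3)$. With the multiplier that (b) provides for $u$,
\[
0\ge\sum_j\lambda_j\widetilde F_j(x)\ge\|x\|^{5/2}-O(\|x\|^3)>0,
\]
a contradiction. So the origin is locally efficient.

The implication (d)$\Rightarrow$(a) is trivial.
\end{proof}

\begin{remark}
Condition $(\mathrm{KKT}_1)$ says that for each $u\in C$ some $\lambda\in\Lambda$ satisfies $\sum_j\lambda_jh_j(u,u)\ge0$. This is the second-order inequality of \cite[Theorem 3.7]{Tuyen}. By \eqref{eq:chain}, it does not change when the symmetric subdifferential or the generalized Hessian is used instead. Our multipliers are normalized in the manner of Fritz John. Under the Mangasarian--Fromovitz condition each of them has a nonzero objective part, so it is a KKT multiplier. For $C^2$ data, each $\F(\K_j)$ consists of one quadratic form, and all the conditions reduce to $(\mathrm{KKT}_1)$.
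\end{remark}

When the multiplier is unique, the unknowns $y_j$ can be eliminated. Given vectors $b^1,\dots,b^r$, call a finite family of triples $(x^k,u^k,v^k)$ \emph{balanced} if
\[
\sum_k\square\psi(x^k;u^k,v^k)=2\sum_{i=1}^r\psi(b^i)\quad\text{for every homogeneous }\psi\colon\R^n\to\R .
\]
No regularity of $\psi$ is assumed, so this is a finite identity between signed squared lengths, to be checked on each ray. Let $h_j[b^1,\dots,b^r]$ be the infimum of $\sum_kh_j(u^k,v^k)$ over all balanced families.

\begin{thm}\label{thm:dual}
If $\Lambda=\{\lambda\}$, then the assertions of Theorem \ref{thm:complete} are equivalent to
\begin{equation}\label{eq:dual}
\sum_j\lambda_j\,h_j[b^1,\dots,b^r]\ge0\quad\text{for all }r\ge1\text{ and all }b^1,\dots,b^r\in C.
\end{equation}
\end{thm}

\begin{proof}
Assume (b). By Lemma \ref{lem:hom} we may take the $\psi_j$ homogeneous. Then \eqref{eq:M1} gives $2\sum_i\psi_j(b^i)\le h_j[b^1,\dots,b^r]$, and \eqref{eq:dual} follows.

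Conversely, let $E$ be the span of the evaluations $\delta_x$ on the space of homogeneous functions. The $\delta_x$ with $\|x\|=1$ form a basis, so every linear functional on $E$ is given by a homogeneous function. Regard $\square(x;u,v)$ as an element of $E$, and put
\[
\Theta_j(\nu):=\inf\Big\{\sum_kh_j(u^k,v^k):\ \nu=\sum_k\square(x^k;u^k,v^k)\Big\},\qquad\nu\in E.
\]
We have
\begin{equation}\label{eq:two}
\square(0;x,x)=2\delta_x,\qquad\square(x;x,-x)=-2\delta_x,
\end{equation}
so $\Theta_j<\infty$. Testing with a quadratic form whose Hessian lies in $\K_j$ shows that $\Theta_j>-\infty$ and $\Theta_j(0)=0$. Concatenating and dilating families shows that $\Theta_j$ is sublinear.

Let $E_+$ be the convex cone of finite sums of $\delta_b$, $b\in C$. Condition \eqref{eq:dual} says that $\sum_j\lambda_j\Theta_j\ge0$ on $E_+$. With $j$ ranging over the indices such that $\lambda_j>0$, define
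\[
\Theta\big((\nu_j)_j\big):=\inf_{\nu\in E_+}\sum_j\lambda_j\Theta_j(\nu_j+\nu)\ \ge\ -\sum_j\lambda_j\Theta_j(-\nu_j).
\]
This functional is finite and sublinear. By the Hahn--Banach theorem it has a linear minorant, which we write as $\sum_j\lambda_j\nu_j(\psi_j)$ with homogeneous $\psi_j$. Taking $\nu=0$ and only one nonzero $\nu_j$ gives $\nu_j(\psi_j)\le\Theta_j(\nu_j)$. Thus $\psi_j$ satisfies \eqref{eq:M1}, and also \eqref{eq:M2} by \eqref{eq:two}, so $\psi_j\in\F(\K_j)$. Taking all $\nu_j=-\delta_b$ and $\nu=\delta_b$ gives $\sum_j\lambda_j\psi_j(b)\ge0$ for $b\in C$. For indices with $\lambda_j=0$, choose any $\psi_j\in\F(\K_j)$. This proves (b).
\end{proof}

The next inequality is the basis of everything that follows.

\begin{lem}\label{lem:cycle}
Let $e^1,\dots,e^r$ be any vectors, with indices read modulo $r$, and put
\begin{equation}\label{eq:bu}
b^i:=2e^i-e^{i+1},\qquad u^i:=2e^{i+1}-e^i .
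\end{equation}
If $\K$ is plenary and $\psi\in\F(\K)$ is homogeneous, then $2\sum_i\psi(b^i)\le\sum_ih_\K(u^i,u^i)$.
\end{lem}

\begin{proof}
The function $t\mapsto\psi(e^i+tu^i)-\frac12t^2h_\K(u^i,u^i)$ is concave. We have $e^i+u^i=2e^{i+1}$, $e^i-\frac13u^i=\frac23b^i$, and $0=\frac14\cdot1+\frac34\cdot(-\frac13)$. Concavity and homogeneity give
\[
\psi(e^i)\ge\psi(e^{i+1})+\tfrac13\psi(b^i)-\tfrac16h_\K(u^i,u^i).
\]
Now sum over $i$.
\end{proof}

Together with Theorem \ref{thm:complete} and Lemma \ref{lem:hom}, this yields a condition that is easy to use.

\begin{cor}\label{cor:cycle}
Suppose that the origin is a local weak efficient solution of \eqref{VOP} and $\Lambda=\{\lambda\}$. If all the vectors $b^i$ in \eqref{eq:bu} are critical, then $\sum_j\lambda_j\sum_ih_j(u^i,u^i)\ge0$.
\end{cor}

\begin{example}\label{ex:three}
Let $0$ be a local minimizer of $f$ over $\R^3_+$, with $\nabla f(0)=0$. Take $7e^1=(4,2,1)$, $7e^2=(1,4,2)$ and $7e^3=(2,1,4)$. Then the $b^i$ are the coordinate vectors, and
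\[
7u^1=(-2,6,3),\qquad7u^2=(3,-2,6),\qquad7u^3=(6,3,-2).
\]
Corollary \ref{cor:cycle} gives $\sum_ih_f(u^i,u^i)\ge0$, although none of the vectors $\pm u^i$ is feasible.

To see that this is new information, let $\K$ consist of the symmetric matrices that, in the orthonormal basis $(u^i)$, have diagonal entries $-1$ and off-diagonal entries in $[-R,R]$. By Lemma \ref{lem:real}(ii), there are functions $f$ with $\nabla f(0)=0$ and $\partial^2f(0)(u)=\K u$. For $u=\sum_it_iu^i$,
\[
h_f(u,u)=-\|u\|^2+2R\sum_{i<k}|t_it_k|.
\]
If $R$ is large, this is positive on $\R^3_+\setminus\{0\}$, so the one-direction conditions of \cite{HSN,AT,Tuyen} hold strictly. But $\sum_ih_f(u^i,u^i)=-3$, so no such $f$ has a local minimum at $0$.
\end{example}

\subsection{The weakest sufficient condition}

For sufficiency, one direction at a time is enough. The implication (c)$\Rightarrow$(b) below is the usual argument; compare \cite{AT,HKT,Tuyen}. The converse shows that it cannot be improved.

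\begin{prop}\label{prop:suff}
The following assertions are equivalent.
\begin{enumerate}[\rm(a)]
\item The origin is a local weak efficient solution of every companion.
\item The origin is a local efficient solution of every companion.
\item For each $u\in C\setminus\{0\}$ there is $\lambda\in\Lambda$ such that
\[
\sum_j\lambda_j\min\{\ip zu:z\in\partial^2F_j(0)(u)\}>0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
The minima in (c) equal $-h_j(u,-u)$, and (b)$\Rightarrow$(a) is trivial.

If (b) fails, there are a companion and nonzero points $x^k\to0$ with $\widetilde F_j(x^k)\le0$ for all $j$. We may assume that $x^k/\|x^k\|\to u$, and then $u\in C$. Apply Lemma \ref{lem:real}(i) with $t_k=\|x^k\|$. The limits satisfy $\sum_j\lambda_j\psi_j(u)\le0$ for every $\lambda\in\Lambda$. By \eqref{eq:M2}, (c) fails.

If (c) fails at $u$, choose $H_j\in\K_j$ with $\ip{H_ju}u=-h_j(u,-u)$. By \eqref{eq:LP}, some $v$ satisfies $\ip{a_j}v+\frac12\ip{H_ju}u\le0$ for all $j$. Apply Lemma \ref{lem:real}(ii) to $\frac12\ip{H_jx}x$ and $\K_j$ to get $\varphi_j$, and put $\widetilde F_j(x):=\ip{a_j}x+\varphi_j(x)-\|x\|^{5/2}$. Then $\widetilde F_j(tu+t^2v)<0$ for all $j$ and all small $t>0$. So (a) fails.
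\end{proof}

\subsection{No finite necessary condition is sharp}

We now specialize to the problem
\begin{equation}\tag{P}\label{P}
\min f(x)\quad\text{s.t.}\quad x\in\R^n_+,
\end{equation}
with a scalar function $f\in C^{1,1}(\R^n)$ such that $\nabla f(0)=0$. Here the multiplier is unique and $C=\R^n_+$.

\begin{definition}
A plenary set $\K\subset\Sym(n)$ is \emph{admissible} if there is such a function $f$ for which $0$ is a local solution of \eqref{P} and $\partial^2f(0)(u)=\K u$ for all $u$.
\end{definition}

\begin{lem}\label{lem:adm}
A plenary set $\K$ is admissible if and only if some $\psi\in\F(\K)$ is nonnegative on $\R^n_+$. In this case $\psi$ can be taken homogeneous. The notion does not change if the requirement on $\partial^2f(0)$ is replaced by $\partial_S^2f(0)(u)=\K u$ for all $u$, by $\mathcal Hf(0)=\K$, or by $\overline\nabla^2f(0)=\K$.
\end{lem}

\begin{proof}
Each of the four requirements implies $\K_f=\K$. So Lemmas \ref{lem:real}(i) and \ref{lem:hom} provide a homogeneous $\psi$. Conversely, given $\psi$, take $\varphi$ from Lemma \ref{lem:real}(ii). Then $f:=\varphi+\|\cdot\|^{5/2}$ meets all four requirements and has a local minimum at $0$ over $\R^n_+$.
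\end{proof}

Recall that the semialgebraic sets are the sets described by first-order formulas over the real field. More general o-minimal structures \cite{vdD} also allow, for example, the exponential and restricted analytic functions. In any such structure, a definable subset of $\R$ is a finite union of points and intervals.

\begin{thm}\label{thm:main}
For $n=490$ there is a plenary set $\K\subset\Sym(n)$, defined by linear equations and linear matrix inequalities with rational coefficients, such that the set
\[
\A:=\{Q\in\Sym(n):Q+\K\text{ is admissible}\}
\]
has the following properties.
\begin{enumerate}[\rm(i)]
\item No algorithm decides whether a given rational matrix belongs to $\A$.
\item The set $\A$ is not semialgebraic. It is not definable in any o-minimal expansion of the real field.
\item If $\mathcal S\supset\A$ is definable in such a structure, then $\mathcal S\setminus\A$ has nonempty interior.
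\end{enumerate}
\end{thm}

Nonnegativity on the orthant only bounds a function from below. Lemma \ref{lem:cycle} turns lower bounds at some points into an upper bound at another point, and we shall use it to pass information along the orbits of a matrix semigroup. The delicate step is to show that the inequality of that lemma can be an equality on one side of the origin while the function is positive on the other side.

From now on, $e^1,\dots,e^4$ is the standard basis of $\R^4$, and $b^i,u^i$ are given by \eqref{eq:bu}. Both $(b^i)$ and $(u^i)$ are bases of $\R^4$. A function is \emph{concave along} $u$ if it is concave on every line parallel to $u$, and similarly for convex and affine.

\begin{lem}\label{lem:gadget}
There is a homogeneous function $\gamma\colon\R^4\to\R$, smooth outside the origin, that is concave along $u^1,\dots,u^4$ and satisfies
\[
\gamma(b^1)=1,\qquad\gamma(-b^i)=0\quad(i=1,\dots,4).
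\]
\end{lem}

\begin{proof}
Let $\xi_1,\dots,\xi_4$ be the linear forms dual to the basis $(u^i)$. A direct computation gives
\[
5b^i=-2u^i+u^{i+1}+2u^{i+2}+4u^{i+3},
\]
so $\xi_j(b^i)>0$ whenever $j\ne i$. Hence the open cone $U:=\{\xi_2>0,\ \xi_3>0,\ \xi_4>0\}$ contains $b^1$ and none of the points $-b^i$. Put $T:=\{b^1,-b^1,-b^2,-b^3,-b^4\}$.

\emph{Step 1.} We claim that for each $x\in U\setminus\R b^1$ there are linear forms $\alpha,\beta$ such that
\begin{equation}\label{eq:ab}
\begin{gathered}
\alpha(x)>0,\qquad\beta(x)>0,\qquad\alpha(u^i)\beta(u^i)>0\quad(i=1,\dots,4),\\
\min\{\alpha(y),\beta(y)\}<0\quad(y\in T).
\end{gathered}
\end{equation}
For $j=2,3,4$, the span of $b^1,b^j,u^j$ equals the span of $b^1,e^j,e^{j+1}$. These three spans are the hyperplanes $\{y_4=0\}$, $\{y_1+2y_2=0\}$ and $\{y_3=0\}$, whose intersection is $\R b^1$. So for some $j\in\{2,3,4\}$ the vectors $x,b^1,b^j,u^j$ form a basis. Choose $\alpha$ with
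\[
\alpha(x)>0,\qquad\alpha(b^1)<0,\qquad\alpha(b^j)>0,\qquad\alpha(u^j)>0 .
\]
After a small perturbation, $\alpha(u^i)\ne0$ for all $i$. Put $\beta:=\xi_j+\varepsilon\alpha$ with $\varepsilon>0$ small. Then $\beta(x)>0$, and $\alpha(u^i)\beta(u^i)\ge\varepsilon\alpha(u^i)^2>0$ for all $i$. The form $\alpha$ is negative at $b^1$ and at $-b^j$, while $\beta$ is negative at $-b^i$ for $i\ne j$. This proves the claim.

\emph{Step 2.} Identify linear forms with vectors. Let $\varrho$ be a smooth even probability density on $\R^4$ whose support is so small that \eqref{eq:ab} remains true for $\alpha+a$ and $\beta+a'$ whenever $a,a'\in\operatorname{supp}\varrho$. Define
\[
\tau_x(y):=\Big(\int\ip ay_+\,\varrho(a-\alpha)\,da\Big)\Big(\int\ip{a'}y_+\,\varrho(a'-\beta)\,da'\Big).
\]
This function is homogeneous and vanishes on $T$. It is smooth near every $y^0\ne0$. Indeed, write $y=R(y)y^0$ with $R(y)$ invertible and smooth in $y$, and substitute $R(y)^\top a$ for $a$ in the integrals.

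On a line parallel to $u^i$, the functions $\ip ay_+$ and $\ip{a'}y_+$ are nonnegative, convex, and monotone in the same sense. So their product is convex, and $\tau_x$ is convex along each $u^i$. Near $x$ we have $\tau_x=\alpha\beta$. There, the second derivative of $\tau_x$ along each $u^i$ is strictly positive.

\emph{Step 3.} Let $\eta$ be smooth on $\R^4\setminus\{0\}$, constant on rays, equal to $1$ near $b^1$, and supported in $U$. Let $Z$ be the set of unit vectors near which $\eta$ is neither identically $0$ nor identically $1$. This is a compact subset of $U\setminus\R b^1$. By Step 2, some finite sum $\tau$ of functions $\tau_x$ has strictly positive second derivatives along all $u^i$ at all points of $Z$.

The form $\xi_2\xi_3$ is affine along every $u^i$. Hence the second derivatives of $\eta\,\xi_2\xi_3$ along the $u^i$ vanish at unit vectors outside $Z$, and they are bounded on $Z$. For large $K$, the homogeneous function $\eta\,\xi_2\xi_3-K\tau$ is therefore concave along every $u^i$. It vanishes at each $-b^i$ and equals $2/25$ at $b^1$. Multiply it by $25/2$.
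\end{proof}

Let $A_1,\dots,A_s$ be rational $d\times d$ matrices and let $\ell\in\mathbb Q^d\setminus\{0\}$. For a word $\omega$ in the letters $1,\dots,s$, let $A_\omega$ be the corresponding product, the empty word giving the identity. Put
\[
G:=\{z\in\R^d:\ip\ell{A_\omega z}\le0\text{ for all words }\omega\}.
\]

\begin{prop}\label{prop:encode}
Let $n:=6(d+2)+(6s+2)(d+1)$. There are a plenary set $\K\subset\Sym(n)$ containing $0$, defined by rational linear equations and linear matrix inequalities, and a polynomial map $Q\colon\R^d\to\Sym(n)$ with rational coefficients, such that
\[
Q(z)+\K\text{ is admissible}\iff z\in G .
\]
\end{prop}

\begin{proof}
The function $\gamma$ of Lemma \ref{lem:gadget} has a bounded Hessian and is of class $C^{1,1}$. Fix a rational $c\ge1$ that bounds $\|\nabla^2\gamma\|$ and all $|\gamma(b^i)|$, and put $\theta:=1/c$. Multiplying $\ell$ and the $A_k$ by positive rationals does not change $G$. So we may assume that $\sum_k\|A_k\|^2\le\frac12$ and $2c\|\ell\|^2\le1$. Then the vectors $\ell_\omega:=A_\omega^\top\ell$ satisfy
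\begin{equation}\label{eq:sum}
c\sum_\omega\|\ell_\omega\|^2\le1 .
\end{equation}

\emph{Step 1: a system of functional inequalities.} Let $V:=\R^{d\times4}$ with the Frobenius norm, and write $w\otimes y:=wy^\top$. Let $\K_0$ be the set of symmetric operators $H$ on $V$ such that
\[
\|H\|\le1,\qquad\ip{H(w\otimes u^i)}{w\otimes u^i}\le0\quad(w\in\R^d,\ i=1,\dots,4).
\]
This set is plenary and is defined by rational linear matrix inequalities. By Lemma \ref{lem:cycle} applied to the vectors $w\otimes e^i$, every homogeneous $\phi\in\F(\K_0)$ satisfies
\begin{equation}\label{eq:neg}
\sum_{i=1}^4\phi(w\otimes b^i)\le0\qquad(w\in\R^d).
\end{equation}
Consider the following inequalities for two functions $\phi_1,\phi_2$. They are imposed for all $\sigma\in\{1,2\}$, $i\in\{2,3,4\}$ and $k\in\{1,\dots,s\}$:
\begin{align}
\phi_\sigma(w\otimes b^i)+\|w-tz\|^2&\ge0&&(w\in\R^d,\ t\ge0),\label{eq:C1}\\
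\phi_\sigma(w\otimes b^1)+\phi_{3-\sigma}(\theta A_kw\otimes b^i)&\ge0&&(w\in\R^d),\label{eq:C2}\\
\phi_\sigma(w\otimes b^1)-\ip\ell w^2&\ge0&&(w\in\R^d,\ \ip\ell w\ge0).\label{eq:C3}
\end{align}
We claim that this system has a homogeneous solution $\phi_1,\phi_2\in\F(\K_0)$ if and only if $z\in G$.

Suppose that a solution exists. Call a pair $(\sigma,w)$ \emph{good} if $\phi_\sigma(w\otimes b^i)\ge0$ for $i=2,3,4$. By \eqref{eq:C1} with $w=z$ and $t=1$, the pair $(1,z)$ is good. If $(\sigma,w)$ is good, then \eqref{eq:neg} gives $\phi_\sigma(w\otimes b^1)\le0$. It follows from \eqref{eq:C3} that $\ip\ell w\le0$, and from \eqref{eq:C2} that every pair $(3-\sigma,\theta A_kw)$ is good. Induction on the length of the word gives $z\in G$.

Conversely, let $z\in G$, and define
\[
\phi(X):=\sum_\omega\gamma(X^\top\ell_\omega),\qquad\chi(w):=\sum_\omega\ip{\ell_\omega}w_+^2 .
\]
Each term of $\phi$ is homogeneous and concave along every $w\otimes u^i$, and its gradient is Lipschitz with constant $c\|\ell_\omega\|^2$. By \eqref{eq:sum}, $\phi$ is a homogeneous member of $\F(\K_0)$. Since $\gamma(-b^i)=0$,
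\[
\phi(w\otimes b^i)=\gamma(b^i)\chi(w),\qquad\text{where }\gamma(b^1)=1\text{ and }\gamma(b^i)\ge-c .
\]
Take $\phi_1=\phi_2=\phi$. Then \eqref{eq:C3} holds because $\chi(w)\ge\ip\ell w_+^2$. Inequality \eqref{eq:C2} holds because $\chi(A_kw)\le\chi(w)$ and $c\theta^2\le1$. Finally, $z\in G$ gives $\ip{\ell_\omega}w\le\ip{\ell_\omega}{w-tz}$ for $t\ge0$. Hence $c\chi(w)\le\|w-tz\|^2$ by \eqref{eq:sum}, which yields \eqref{eq:C1}. The claim is proved.

\emph{Step 2: reduction to one inequality on an orthant.} Put $\K_1:=\{H_1\oplus H_2:H_1,H_2\in\K_0\}$. This set is plenary, and $\F(\K_1)$ consists of the functions
\[
\Phi(X_1,X_2)=\phi_1(X_1)+\phi_2(X_2),\qquad\phi_1,\phi_2\in\F(\K_0).
\]
Each inequality of the system is imposed on a rational polyhedral cone that does not depend on $z$. This cone has $d+2$ rational generators in each of the $6$ instances of \eqref{eq:C1}. It has $d+1$ in each of the $6s+2$ instances of \eqref{eq:C2} and \eqref{eq:C3}. In terms of these generators, the inequality numbered $\kappa$ reads
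\begin{equation}\label{eq:clause}
\Phi(L_\kappa y)+q_\kappa(y)\ge0\qquad(y\in\R^{n_\kappa}_+),
\end{equation}
and $\sum_\kappa n_\kappa=n$. Here $L_\kappa$ is a rational linear map independent of $z$, and $q_\kappa$ is a quadratic form whose coefficients are rational polynomials in $z$.

Choose a rational $M\ge\max_\kappa\|L_\kappa\|$. For $x=(x^\kappa)_\kappa\in\R^n$, put
\[
Lx:=\sum_\kappa L_\kappa x^\kappa,\qquad
q(x):=\sum_\kappa q_\kappa(x^\kappa)+M^2\sum_{\kappa<\kappa'}\ip{\mathbf1}{x^\kappa}\ip{\mathbf1}{x^{\kappa'}},
\]
where $\mathbf1$ is the vector of ones. For $\Phi\in\F(\K_1)$, the inequalities \eqref{eq:clause} all hold if and only if
\begin{equation}\label{eq:single}
\Phi(Lx)+q(x)\ge0\qquad(x\in\R^n_+).
\end{equation}
Indeed, \eqref{eq:clause} is \eqref{eq:single} for points with only one nonzero block. Conversely, $\nabla\Phi$ is $1$-Lipschitz and $\Phi(0)=0$, so $\Phi(Y+Y')\ge\Phi(Y)+\Phi(Y')-\|Y\|\|Y'\|$. By induction,
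\[
\Phi(Lx)\ge\sum_\kappa\Phi(L_\kappa x^\kappa)-\sum_{\kappa<\kappa'}\|L_\kappa x^\kappa\|\,\|L_{\kappa'}x^{\kappa'}\|.
\]
On the orthant, $\|L_\kappa x^\kappa\|\le M\ip{\mathbf1}{x^\kappa}$. So \eqref{eq:clause} implies \eqref{eq:single}.

\emph{Step 3: the second-order data.} By \eqref{eq:C1} and \eqref{eq:C3}, the range of $L$ contains all $(w\otimes b^i,0)$ and $(0,w\otimes b^i)$, $i=1,\dots,4$. Thus $L$ maps onto $V\times V$ and has a rational right inverse $R$. Put $Q(z):=\nabla^2q$ and
\[
\K:=L^\top\K_1L=\{H\in\Sym(n):H|_{\ker L}=0,\ R^\top HR\in\K_1\}.
\]
The second description shows that $\K$ has the stated form. If $Hx\in\K x$ for all $x$, then $H$ vanishes on $\ker L$ and $R^\top HRY\in\K_1Y$ for all $Y$. So $\K$ is plenary.

If $\psi\in\F(\K)$ and $v\in\ker L$, then the Lipschitz function $\ip{\nabla\psi}v$ has zero gradient a.e.\ and vanishes at $0$. Hence $\psi$ is constant along $\ker L$. It follows that
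\[
\F(Q(z)+\K)=\{\Phi\circ L+q:\Phi\in\F(\K_1)\},
\]
and that such a function is homogeneous exactly when $\phi_1$ and $\phi_2$ are. Lemma \ref{lem:adm} and Steps 1 and 2 now complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the following result of Rote \cite[Theorem 1(b)]{Rote}. There are six fixed rational stochastic $7\times7$ matrices $M_1,\dots,M_6$ for which it is undecidable, given a rational probability vector $\pi$, whether the first entry of $\pi^\top M_\omega$ exceeds $1/7$ for some word $\omega$. (Allowing the empty word is harmless: the question for nonempty words reduces to the questions for the six vectors $M_k^\top\pi$.)

Identify $\R^3$ with the polynomials $P$ of degree at most two, and let $B$ be the shift $P\mapsto P(\cdot+1)$. Apply Proposition \ref{prop:encode} on $\R^7\times\R^3$ with $s=6$ and
\[
A_k:=M_k^\top\oplus B,\qquad\ip\ell{(\pi,P)}:=\pi_1-\tfrac17\sum_{i=1}^7\pi_i+P(0).
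\]
Here $d=10$, so $n=490$.

(i) For a probability vector $\pi$, we have $Q(\pi,0)\in\A$ if and only if no word gives a first entry greater than $1/7$. This property of $\pi$ is undecidable.

(ii) We have $Q(0,P)\in\A$ if and only if $P\le0$ at all nonnegative integers. For $P_t(x):=\frac14-(x-t)^2$, this gives
\[
\{t\ge0:Q(0,P_t)\in\A\}=\{\tfrac12,\tfrac32,\tfrac52,\dots\}.
\]
This set is infinite and discrete, so $\A$ is not definable in an o-minimal structure.

(iii) By Lemma \ref{lem:adm}, $Q\in\A$ if and only if $\psi(x)+\frac12\ip{Qx}x\ge0$ on $\R^n_+$ for some $\psi\in\F(\K)$. Since $\F(\K)$ is convex and compact, $\A$ is convex and closed. It contains all positive semidefinite matrices, so it is the closure of its interior. If $\mathcal S\supset\A$ is definable, then the closure of $\operatorname{int}\mathcal S$ is definable and contains $\A$. By (ii), it is strictly larger than $\A$. Since $\A$ is closed, the open set $(\operatorname{int}\mathcal S)\setminus\A$ is nonempty.
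\end{proof}

\begin{cor}\label{cor:strict}
Let $\K$ be as in Theorem \ref{thm:main}. For every $N$ there is a nonempty open set of matrices $Q$ with the following property. Each $f\in C^{1,1}(\R^n)$ with $\nabla f(0)=0$ and $\partial^2f(0)(u)=Qu+\K u$ for all $u$ satisfies $(\mathrm{KKT}_N)$ for problem \eqref{P}, but none of them has a local minimum at $0$ over $\R^n_+$.
\end{cor}

\begin{proof}
By the Tarski--Seidenberg theorem, the matrices $Q$ for which $(\mathrm{KKT}_N)$ holds form a semialgebraic set. This set contains $\A$ by Theorem \ref{thm:complete}. Apply Theorem \ref{thm:main}(iii).
\end{proof}

\begin{remark}
Theorem \ref{thm:main} carries over to \eqref{VOP} with any number $m$ of objectives: add $m-1$ objectives equal to $-\|x\|^2$. It also carries over to unconstrained vector problems, with the objectives $(f,-x_1,\dots,-x_n)$, because Theorem \ref{thm:complete}(b) treats objectives and active constraints alike. Since the constraints of \eqref{P} are linear, the theorem applies equally to conditions that use the second-order subdifferential of the Lagrangian, as in \cite{AT}.
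\end{remark}

\section{Conclusion}\label{sec:con}

Among conditions that depend on the gradients and on the convex hulls of the second-order subdifferentials, we have identified the strongest necessary one (Theorems \ref{thm:complete} and \ref{thm:dual}) and the weakest sufficient one (Proposition \ref{prop:suff}). The sufficient condition is a single formula. The necessary one is an infinite sequence of finite conditions, and by Theorem \ref{thm:main} no algorithm and no tame formula can replace it. The sequence does not terminate even in a fixed dimension (Corollary \ref{cor:strict}).

The completeness statement does not cover additional information carried by nonconvex values of the limiting subdifferential. The negative result is unaffected by this, since its data are convex-valued. It does not concern conditions that use more about the functions than these pointwise data, such as their own second-order difference quotients. We have not tried to minimize the dimension $490$. Example \ref{ex:three} shows that the one-direction conditions are incomplete with three constraints, and we do not know how many constraints are needed for undecidability.

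\begin{thebibliography}{99}
\bibitem{AT} D.T.V. An, N.V. Tuyen, On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions, arXiv:2412.19557.
\bibitem{BDS} L. Barbet, A. Daniilidis, P. Soravia, Generalized Hessians of $C^{1,1}$-functions and second-order viscosity subjets, SIAM J. Optim. 20 (2010), 3040--3058.
\bibitem{BF} D. Bartl, M. Fabian, Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping, Proc. Amer. Math. Soc. 149 (2021), 4771--4779.
\bibitem{BT} V.D. Blondel, J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems Control Lett. 41 (2000), 135--140.
\bibitem{Clarke} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
\bibitem{CC} R. Cominetti, R. Correa, A generalized second-order derivative in nonsmooth optimization, SIAM J. Control Optim. 28 (1990), 789--809.
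\bibitem{CFM} S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Ration. Mech. Anal. 175 (2005), 287--300.
\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.
\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{FL} M. Feng, S. Li, On second-order Fritz John type optimality conditions for a class of differentiable optimization problems, Appl. Anal. 99 (2020), 2594--2608.
\bibitem{GS} J. Guan, A.M.-C. So, On the hardness of deterministic second-order optimization of functions with Lipschitz gradients, arXiv:2607.24120.
\bibitem{GL} A. Guerraggio, D.T. Luc, Optimality conditions for $C^{1,1}$ vector optimization problems, J. Optim. Theory Appl. 109 (2001), 615--629.
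\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, V.H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, Appl. Math. Optim. 11 (1984), 43--56.
\bibitem{Hoffman} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{HKT} N.Q. Huy, D.S. Kim, N.V. Tuyen, New second-order Karush--Kuhn--Tucker optimality conditions for vector optimization, Appl. Math. Optim. 79 (2019), 279--307.
\bibitem{HT} N.Q. Huy, N.V. Tuyen, New second-order optimality conditions for a class of differentiable optimization problems, J. Optim. Theory Appl. 171 (2016), 27--44.
\bibitem{HJT} L.T.T. Huyen, L. Jiao, N.V. Tuyen, Second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems via disjunctive programming, arXiv:2611.09146.
\bibitem{IP} A.D. Ioffe, J.-P. Penot, Limiting subhessians, limiting subjets and their calculus, Trans. Amer. Math. Soc. 349 (1997), 789--807.
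\bibitem{MP} J. Matou\v sek, P. Plech\'a\v c, On functional separately convex hulls, Discrete Comput. Geom. 19 (1998), 105--130.
\bibitem{Mor06} B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.
\bibitem{Mor24} B.S. Mordukhovich, Second-Order Variational Analysis in Optimization, Variational Stability, and Control, Springer, Cham, 2024.
\bibitem{Rote} G. Rote, Probabilistic finite automaton emptiness is undecidable for a fixed automaton, arXiv:2412.05198.
\bibitem{Tartar} L. Tartar, Some remarks on separately convex functions, in: Microstructure and Phase Transition, IMA Vol. Math. Appl. 54, Springer, New York, 1993, 191--204.
\bibitem{Tuyen} N.V. Tuyen, On second-order Karush--Kuhn--Tucker optimality conditions for $C^{1,1}$ vector optimization problems, arXiv:2503.00927.
\end{thebibliography}
\end{document}
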